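# The Price of a Miscalibrated Player: Finite-Memory Uncoupled Learning without a Common Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely uncoupled algorithms can maximize welfare with very little memory, provided that all players use the same small noise parameter $\varepsilon$. Shah and Marden observed that a standard algorithm of this kind optimizes the wrong objective when one player uses a different power of $\varepsilon$. We ask whether a better finite-memory algorithm can tolerate such a miscalibrated player. First, we show that none can do so exactly. If one player's resistances are scaled by any factor outside a finite set, the algorithm fails in some generic game. The same holds for every continuous objective that depends on this player's utility and on someone else's, even if the players can exchange finite messages. Next, we determine the cost of approximate efficiency. With three or more players, coming within $\delta$ of the optimum requires $\Omega(\log\log(1/\delta))$ bits of memory in addition to stored actions and utilities, however narrow the range of miscalibration. Finally, we give a completely uncoupled algorithm that uses $\log_2\log_2(1/\delta)+O(1)$ bits, works in every interdependent game, and allows every player to be miscalibrated within a known range. With two players, ten bits suffice for every $\delta>0$.

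## I. Introduction

The controllers in a distributed system often run the same software without sharing the same constants. In a wind farm, for instance, a model-free controller may be installed on every turbine [3], while the rate at which it explores is tuned locally. A designer would like the farm's performance to survive small disagreements in this tuning.

Game-theoretic learning provides controllers that need only their own actions and utilities. These *completely uncoupled* algorithms can select Nash equilibria [4], efficient equilibria [5], or maximizers of welfare [2]. Their guarantees describe the limit in which a noise parameter $\varepsilon$ vanishes [6], and every player is given the same $\varepsilon$. In the welfare-maximizing (WM) algorithm of Marden, Young, and Pao [2], this parameter is also what makes utilities comparable: the players' probabilities $\varepsilon^{1-u_i}$ multiply, so their utilities add.

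Shah and Marden [1] recently studied three kinds of deviant player. For faulty deviants and for strategic deviants, they proved impossibility theorems that cover all completely uncoupled algorithms. For a deviant that merely uses different parameters, they analyzed WM alone and found that it maximizes a reweighted welfare. Other work also concerns particular dynamics. Bergin and Lipman [7] showed that state-dependent mutation rates can change which outcomes are selected, and robustness to perturbed or heterogeneous learners is examined in [8]–[10]. Memory requirements for reaching Nash equilibria are studied in [11], [12]. To our knowledge, none of these works asks whether an algorithm can be *designed* to maximize welfare without a common noise level.

This work answers that question for algorithms that, like WM, store a few actions, a few exact utilities, and one of finitely many moods. We first show that one miscalibrated player defeats every such algorithm. The conclusion extends from welfare to all continuous objectives other than dictatorial ones, echoing the classical link between dictatorship and the absence of interpersonal comparisons [13]. We then show that, with at least three players, accuracy $\delta$ can be restored with $\Theta(\log\log(1/\delta))$ bits of mood, and no fewer. For comparison, WM attains $\delta=0$ with one bit when the players are calibrated.

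The lower bounds treat a stochastically stable outcome as the output of a communication protocol. Communication complexity has been used to bound the time needed for learning [14]. Here time is unlimited, and we use it to bound memory, a resource whose limits in statistical learning go back to [15].

## II. Model

### A. Games

There are $N\ge2$ players. Player $i$ has a finite set $\mathcal A_i$ of at least two actions and a utility function $U_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. We write $U=(U_1,\dots,U_N)$, and the *welfare* is $W=\sum_iU_i$.

**Definition 1.** A game is *generic* if every $U_i$ is injective. It is *interdependent* if, for every $a\in\mathcal A$ and every nonempty proper set of players $\mathcal I$, some $k\notin\mathcal I$ and some $a'_{\mathcal I}$ satisfy $U_k(a'_{\mathcal I},a_{-\mathcal I})\ne U_k(a)$.

Generic games are interdependent. Our negative results use only generic games, while our algorithm covers all interdependent games.

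### B. Learning Algorithms

**Definition 2.** A *finite-memory algorithm* with $M$ moods and $d$ registers gives player $i$ a state $z_i$ consisting of one of $M$ moods, $d$ of its own actions, and $d$ utilities. In each timestep, the player:

1. draws an action $a_i$ with probabilities determined by $(z_i,\mathcal A_i,\varepsilon_i)$, where $\varepsilon_i\in(0,1)$ is its *noise level*;
2. receives $u_i=U_i(a)$ and draws its next state with probabilities determined by $(z_i,a_i,u_i,\mathcal A_i,\varepsilon_i)$.

Each utility in the next state must be $u_i$ or a utility stored in $z_i$. The algorithm is *regular* if each of these probabilities, as a function of $\varepsilon_i$, is identically zero or asymptotic to $C\varepsilon_i^{\,r}$ for some $C>0$ and some *resistance* $r\ge0$.

The probabilities and resistances may depend on the stored real numbers in any way whatsoever. We say that the algorithm uses $\log_2M$ *bits*.

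The stored utilities start in the range of $U_i$, so play is a finite Markov chain. Given an initial state, let
$$\pi(a)=\lim_{T\to\infty}\frac1T\sum_{t\le T}\Pr[a(t)=a].$$
Our negative results hold however each player chooses its initial state as a function of $U_i$. Our algorithm works from every initial state.

### C. Calibration and Welfare-Maximizing Learning

Player $i$ has *calibration* $b_i>0$ if $\varepsilon_i=\varepsilon^{b_i}$, and it is *calibrated* if $b_i=1$. Under a regular algorithm, $b_i$ multiplies all of player $i$'s resistances. In log-linear learning [16], it would be a ratio of temperatures.

A profile $a$ is *stochastically stable* if $\lim_{\varepsilon\to0}\pi(a)>0$. This limit exists for regular algorithms (Appendix A). An algorithm is *$\delta$-efficient* in a game if every stochastically stable profile satisfies
$$W(a)\ge\max W-N\delta .$$

WM is a regular algorithm with $M=2$ and $d=1$. A content player experiments with probability $\varepsilon_i^{\,c}$, and an unsettled player becomes content with probability $\varepsilon_i^{\,1-u_i}$. The following result is due to [2] for $b_j=1$ and to [1, Proposition 4] in general.

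**Theorem 1.** *Suppose that all players follow WM in an interdependent game, that player $j$ has calibration $b_j\in(0,1]$ with $b_jc\ge N$, and that the others are calibrated. Then every stochastically stable profile maximizes $b_jU_j+\sum_{i\ne j}U_i$.*

## III. Results

In the first two subsections, a single player $j$ is miscalibrated, and the designer may know which one. In the third, every player may be miscalibrated.

### A. Miscalibrated Deviant: Exact Efficiency

**Example 1 (Battle of the Sexes).** For $x,y\in(0,1/4)$, consider the generic game below, in which player 1 chooses the row.

| | $A$ | $B$ |
|---|---|---|
| $A$ | $\frac12+x,\ \frac12$ | $x,\ y$ |
| $B$ | $0,\ 0$ | $\frac12,\ \frac12+y$ |

Welfare is maximized at $(A,A)$ if $x>y$ and at $(B,B)$ if $x<y$. Take $x=0.2$, $y=0.19$, $b_1=0.9$, and $b_2=1$. By Theorem 1, WM selects the inefficient profile $(B,B)$.

One might try to repair this with more moods, or with resistances that are nonlinear in the utilities. No such repair exists.

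**Theorem 2.** *Let $w:[0,1)^N\to\mathbb R$ be continuous and depend on coordinate $j$ and on at least one other coordinate. Let the players follow a finite-memory algorithm, with $\varepsilon_i=\varepsilon$ for all $i\neq j$.*

*(a) If the algorithm is regular, then for all but finitely many $b_j>0$ there is a generic game in which some stochastically stable profile does not maximize $w\circ U$.*

*(b) Whether or not the algorithm is regular, there is a generic game in which the long-run frequency of the maximizers of $w\circ U$ does not tend to $1$ as $(\varepsilon_j,\varepsilon)\to(0,0)$.*

Theorem 2, proven in Appendix B, applies to the sum, the product, and the minimum of the utilities. If any player might be the deviant, it rules out every continuous objective that depends on more than one player.

Part (b) shows that dropping regularity does not remove the need for a common scale. Running WM with $1/\log(1/\varepsilon_i)$ in place of $\varepsilon_i$, for example, hides a mismatch in exponents but remains vulnerable to other mismatches.

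The argument also applies directly to the games of Example 1. There, $(A,A)$ and $(B,B)$ are the pure Nash equilibria. The games have an exact potential, equal to $\frac12+x$, $x+y$, $0$, and $\frac12+y$ at $(A,A)$, $(A,B)$, $(B,A)$, and $(B,B)$. Hence both conclusions also hold for the selection of efficient equilibria, as in [5], and of potential maximizers, as in [16].

### B. Miscalibrated Deviant: Approximate Efficiency

Now suppose that the designer accepts a loss $\delta>0$ and knows that $b_j\in[\beta,1]$. Since resistances can be arbitrarily steep functions of the utilities, one might expect a fixed number of moods to achieve every positive $\delta$. This turns out to be true for two players and false for three.

**Theorem 3.** *Let $N\ge3$ and $\beta\in(0,1)$. Suppose that a regular algorithm with $M$ moods and $d$ registers is $\delta$-efficient in every generic $N$-player game whenever $b_j\in[\beta,1]$ and the other players are calibrated. Then*
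$$\delta\ \ge\ \Big(\frac{1-\beta}{2}\Big)^{C M^{6N}},$$
*where $C$ depends only on $N$ and $d$. In particular, for fixed $N$, $d$, and $\beta$,*
$$\log_2M\ge\frac1{6N}\log_2\log_2\frac1\delta-O(1).$$

Theorem 3 is proven in Appendix C. Stochastic stability is decided by a limited number of comparisons between sums of resistances. For a typical $b_j$, each of these can be replaced by a few comparisons that involve only two players. Many such pairwise comparisons are needed to find the sign of a sum of three numbers.

Communication has been proposed as a route to robustness [1], and single-bit messages have been used to select efficient equilibria [17]. However, Theorems 2 and 3 use only the fact that player $i$'s probabilities are determined by $U_i$, $\varepsilon_i$, and finitely many observed labels. They remain true if the players run different algorithms, know their own utility functions, and observe everyone's actions and moods. In particular, finite messages can be counted as part of the mood.

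### C. Miscalibrated Players: A Different Learning Algorithm

We now match Theorem 3. The idea is to use rare events only to *order* the players' moves, since an ordering survives miscalibration. The players climb a ladder of moods, and each rung is left much more slowly than the one below it. This keeps them in step while they compare two profiles, one binary digit at a time.

Signals spread through the contagion of discontent introduced in [2]. They are counted like the beeps of [18], and the use of separated rates to enforce priorities is familiar from chemical computation [19].

Fix an integer $R\ge1$ and $\beta\in(0,1)$, and let
$$q(u)=\lfloor2^Ru\rfloor,\qquad \kappa_l=(2/\beta)^l .$$
While it is running, a *level-$l$ clock* of player $i$ rings independently in each timestep with probability $\varepsilon_i^{\,\kappa_l}$. Player $i$ stores:

- a baseline action $\bar a_i$ and a posted action $\hat a_i$;
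- a baseline utility $\bar u_i$, a trial utility $\hat u_i$, and its last utility $\ell_i$;
- a rung in $\{0,\dots,R+5\}$, a parity $\sigma_i\in\{0,1\}$, and an integer $x_i$;
- four flags: *excited*, *shouting*, *deaf*, and *spoken*.

**Action selection:** An excited player chooses uniformly at random. Any other player chooses $\hat a_i$.

**State update:** After receiving $u_i$, the player performs three steps.

1. If it is shouting, it is now excited. Otherwise, if it was excited, it ceases to be so with probability $1/2$, and if it was not, it becomes excited exactly when $u_i\ne\ell_i$. It then sets $\ell_i\leftarrow u_i$.
2. If it is excited and not deaf, it flips $\sigma_i$ and becomes deaf. If it is excited and on the top rung, it moves to rung $0$.
3. It runs the following clocks and obeys the lowest-level one that rings, if any.
   - *Level 1, if shouting:* stop shouting.
   - *Level 2, if deaf:* stop being deaf.
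   - *Level $2r+3$, if on rung $r$ and ready:* start shouting and set *spoken*. On rungs $2,\dots,R+1$, also subtract $1$ from $x_i$ if $\sigma_i=0$, and add $1$ if $\sigma_i=1$.
   - *Level $2r+4$, if on rung $r<R+5$:* execute the exit instruction, clear $\sigma_i$ and *spoken*, and move to rung $r+1$.

| Rung | Ready when | Exit instruction |
|---|---|---|
| $0$ | never | draw $\hat a_i$ uniformly |
| $1$ | never | $\hat u_i\leftarrow\ell_i$, then $x_i\leftarrow q(\bar u_i)-q(\hat u_i)$ |
| $2,\dots,R+1$ | not spoken, and $x_i$ is odd | $x_i\leftarrow\lfloor x_i/2\rfloor$ |
| $R+2$ | not spoken, and either ($\sigma_i=0$, $x_i<0$) or ($\sigma_i=1$, $x_i>0$) | if $\sigma_i=1$, then $\bar a_i\leftarrow\hat a_i$ |
| $R+3$ | never | $\hat a_i\leftarrow\bar a_i$ |
| $R+4$ | never | $\bar u_i\leftarrow\ell_i$ |
| $R+5$ (top) | always | none |

The integer $x_i$ is not stored in full. It is used only on rungs $r+2$ with $0\le r\le R$, where the mood records the offset
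$$x_i-\big\lfloor (q(\bar u_i)-q(\hat u_i))/2^r\big\rfloor\in\{-1,0,1,2\}.$$
An update that would leave this set resets the offset to $0$; this never happens in a cycle that runs as intended. We call the resulting algorithm $\mathtt{LD}(R,\beta)$. It is regular and completely uncoupled, with $d=3$ and $M=128(R+6)$.

**Theorem 4.** *Suppose that $b_i\in[\beta,1]$ for every player $i$.*

*(a) For every $N\ge2$, $\mathtt{LD}(R,\beta)$ is $2^{-R}$-efficient in every interdependent game, from every initial state.*

*(b) For $N=2$, the same guarantee is achieved by a regular algorithm with $d=3$ and at most $896$ moods, whatever the value of $R$.*

Theorem 4 is proven in Appendix D. Unlike WM, the algorithm needs no bound on the number of players.

**Example 2 (One Comparison).** Let $R=2$, and let three players have baseline utilities $(0.8,0.1,0.1)$ and trial utilities $(0.1,0.3,0.9)$. Then $x=(3,-1,-3)$. If they shout in numerical order on rung 2, this becomes $(2,0,-4)$, which is halved to $(1,0,-2)$. Rung 3 turns it into $(0,0,-1)$. On rung 4 only player 3 shouts, so every parity is $1$ and all three players adopt the trial profile.

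Together, Theorems 1–4 determine the number of bits that regular algorithms need, for fixed $N$, $d\ge3$, and $\beta<1$:

| | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Calibrated players | $O(1)$ | $O(1)$ |
| $b_i\in[\beta,1]$, $N=2$ | impossible | $O(1)$ |
| $b_i\in[\beta,1]$, $N\ge3$ | impossible | $\Theta(\log\log(1/\delta))$ |

## IV. Conclusion

A common noise level is what allows finite-memory learners to add their utilities exactly. One miscalibrated player removes this ability, and finite messages do not restore it. Approximate efficiency can be recovered without communication, at a memory cost that we have determined up to a constant factor.

Our algorithm requires a known bound $\beta$, and its widely separated clocks make it very slow. We have not determined whether the bound $\beta$ can be dispensed with, or how memory trades off against convergence time.

## Appendix

### A. Stochastic Stability as a Sequence of Sign Tests

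In Appendices A–C, all games are generic and every action set is $\{A,B\}$. We write $a^A=(A,\dots,A)$ and $a^B=(B,\dots,B)$.

Label each stored utility by the profile that produces it. All these games then share one state space. Consider the chain on pairs $s=(z,a)$, consisting of the joint state and the profile about to be played, together with a start state that is never revisited. It has
$$S=\big(M2^{(N+1)d+1}\big)^N+1$$
states. Its transition probabilities factor as $P(s,s')=\prod_iP_i(s,s')$, where $P_i$ is determined by $U_i$ and $\varepsilon_i$.

The *pattern* of player $i$ is the set of pairs with $P_i(s,s')>0$. There are at most $2^{S^2}$ patterns. For a regular algorithm, the pattern does not depend on $\varepsilon_i$ once $\varepsilon_i$ is small.

**Lemma 5.** *Fix the patterns of all players.*

*(a) Each $\pi(a)$ is either identically zero or a fixed ratio of polynomials with positive coefficients in the nonzero transition probabilities.*

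*(b) For a regular algorithm, the set of stochastically stable profiles is the output of a decision tree of depth at most $Q=O(S^3)$. Each node asks for the sign ($-$, $0$, or $+$) of an expression $\sum_ib_if_i(U_i)$. The tree and the functions $f_i$ do not depend on $b$.*

*Proof.* We use state reduction [20], which has also been applied to stochastic stability in [21]. Observing a chain only outside a non-absorbing state $k$ gives the transition probabilities
$$P(s,s')+\frac{P(s,k)P(k,s')}{\sum_{l\ne k}P(k,l)}.$$
Eliminating every transient state except the start yields the probability of entering each closed class. Within a closed class, eliminate all states but one and give that state weight $1$. Restore the others in reverse order, using the balance equation of the corresponding reduced chain,
$$\mu(k)=\frac{\sum_{s\ne k}\mu(s)P(s,k)}{\sum_{l\neq k}P(k,l)},$$
and normalize.

The patterns determine which intermediate quantities vanish. Thus the nonzero $\pi(a)$ are computed by a fixed sequence of $O(S^3)$ additions, multiplications, and divisions of positive numbers. This proves (a).

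For a regular algorithm, every quantity in this computation is asymptotic to a positive constant times a power of $\varepsilon$. The exponent of $P(s,s')$ is $\sum_ib_ir_i(s,s')$, where $r_i$ is determined by $U_i$. Multiplication adds exponents, division subtracts them, and addition takes their minimum. Each minimum is resolved by one sign test of the stated form. At most $2^N\le S$ further tests identify the $\pi(a)$ with exponent zero. ∎

The same computation shows that $\lim_{\varepsilon\to0}\pi(a)$ exists for a regular algorithm in any finite game.

### B. Proof of Theorem 2

**A family of games.** Let $J_i$ be the set of numbers $c$ such that $w(u)<c<w(u')$ for some $u,u'$ that differ only in coordinate $i$. This set is open, and it is nonempty exactly when $w$ depends on coordinate $i$. We claim that $J_j$ meets $J=\bigcup_{k\ne j}J_k$.

Suppose not. By the intermediate value theorem, there are $u,v$ with $w(u)\in J_j$ and $w(v)\in J$. If changing a coordinate $k\ne j$ changed a value lying in $J_j$, then $J_k$ would contain an open interval with that value as an endpoint, and so would meet $J_j$. Hence $w$ is constant on the hyperplane where coordinate $j$ equals $u_j$. Likewise, $w$ is constant on the line through $v$ in direction $j$. The line meets the hyperplane, so $w(u)=w(v)$, a contradiction.

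There are therefore a player $k\ne j$, an open interval $I$, and two segments, in directions $j$ and $k$, such that on each segment $w$ takes a value below $\inf I$ and a value above $\sup I$. By continuity, we may perturb the segments so that their fixed coordinates differ for every player other than $j$ and $k$.

For $x\in I$, choose $u(x)$ on the first segment and $v(x)$ on the second with $w(u(x))=w(v(x))=x$. Define the game $G(x,y)$ by
$$U(a^A)=u(x),\qquad U(a^B)=v(y).$$
Give the remaining profiles fixed utility vectors at which $w<\inf I$, with no ties among any player's fixed utilities. The maps $x\mapsto u_j(x)$ and $y\mapsto v_k(y)$ are injective, so after deleting finitely many points from $I$, every $G(x,y)$ is generic.

The rest of the proof uses only the following properties. The function $U_j$ depends only on $x$, the function $U_k$ depends only on $y$, and the other utility functions are fixed. The unique maximizer is $a^A$ if $x>y$ and $a^B$ if $x<y$.

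**Part (a).** Choose an uncountable $X\subseteq I$ on which the patterns of players $j$ and $k$ are constant. A single tree from Lemma 5(b) then applies to all $G(x,y)$ with $x,y\in X$. It has finitely many tests, each of the form $b_jf_l(x)+g_l(y)$. Shrink $X$, keeping it uncountable, so that every $f_l$ and every $g_l$ has constant sign on $X$.

Since $X$ is uncountable and the vectors $(f_l(x),g_l(x))_l$ lie in a finite-dimensional space, there are $x_0\in X$ and $x_n\in X\setminus\{x_0\}$ with $f_l(x_n)\to f_l(x_0)$ and $g_l(x_n)\to g_l(x_0)$ for all $l$. Exclude the finitely many values $b_j=-g_l(x_0)/f_l(x_0)$ with $f_l(x_0)\ne0$.

For any other $b_j$ and large $n$, every test with $f_l(x_0)\ne0$ has the same nonzero sign at $(x_n,x_0)$ as at $(x_0,x_n)$. Every other test has constant sign on $X\times X$. Thus $G(x_n,x_0)$ and $G(x_0,x_n)$ have the same nonempty set of stochastically stable profiles. Their unique maximizers differ, so the algorithm fails in one of them.

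**Part (b).** Suppose that the frequency of the maximizer tends to $1$ in every $G(x,y)$ with $x\ne y$. By Lemma 5(a), for each choice of patterns, $\pi(a^A)$ is zero or has the form
$$\frac{\sum_p m_p}{\sum_q n_q}=\sum_p\Big(\sum_q \frac{n_q}{m_p}\Big)^{-1},$$
where the $m_p$ and $n_q$ are monomials with positive coefficients. Each of the finitely many ratios $n_q/m_p$ factors as $\varphi_l(x,\varepsilon_j)\,\psi_l(y,\varepsilon)$, with the first factor contributed by player $j$.

Take a countably infinite $X\subseteq I$. By diagonalization, choose sequences $\varepsilon_j\to0$ and $\varepsilon\to0$ along which, for each $x\in X$, all patterns are eventually constant and all the corresponding $\varphi_l(x,\cdot)$ and $\psi_l(x,\cdot)$ converge in $[0,\infty]$. By the pigeonhole principle, two distinct points $x,x'\in X$ agree in their patterns and in whether each limit is zero, infinite, or neither.

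Let $\varepsilon_j\to0$ first and then $\varepsilon\to0$ along these sequences. The iterated limit of $\varphi_l\psi_l$ is infinite exactly when $\varphi_l\to\infty$, or when $\varphi_l$ has a finite positive limit and $\psi_l\to\infty$. The iterated limit of $\pi(a^A)$ is zero exactly when every $p$ has a $q$ for which $n_q/m_p$ has infinite iterated limit. Hence it is zero in $G(x,x')$ if and only if it is zero in $G(x',x)$. By assumption, it is $0$ in one of these games and $1$ in the other, a contradiction. ∎

### C. Proof of Theorem 3

A *box* is a Cartesian product of finite sets. Its *weight* is its cardinality raised to the power $3/5$, and the weight of a family of boxes is the sum of their weights. The use of such a weight to analyze comparisons follows an idea of Chattopadhyay, Lovett, and Vinyals [22].

**Lemma 6.** *Let $\varphi$ and $\psi$ be real functions of two different coordinates of a box. The box can be partitioned into boxes on each of which the truth value of $\varphi\le\psi$ is constant, increasing the weight by a factor of at most $16$.*

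*Proof.* The other coordinates contribute a common factor, so consider a $p\times q$ array with its sides sorted by $\varphi$ and $\psi$. A monotone lattice path from $(0,0)$ to $(p,q)$ separates the true cells from the false cells.

Let $(s,t)\to(s',t')$ be the first step of this path with $s'/p+t'/q\ge1$. The rectangles $[0,s']\times[t,q]$ and $[s,p]\times[0,t']$ each lie on one side of the path. What remains consists of $[0,s]\times[0,t]$ and $[s',p]\times[t',q]$, each of area at most $pq/4$. By induction on the area, the total weight is at most
$$\big(2+2\cdot16\cdot4^{-3/5}\big)(pq)^{3/5}<16\,(pq)^{3/5}.\qquad∎$$

Fix $b\in(0,1]$ and an integer $t\ge2$. A test $bf_1(x_1)+f_2(x_2)+f_3(x_3)$ is *clear* at a point if $f_1=0$ there or
$$|bf_1+f_2+f_3|>2^{1-t}|bf_1|.$$

**Lemma 7.** *Any three-dimensional box can be partitioned into boxes, increasing the weight by a factor of at most $16^{2t+5}$, so that the test has constant sign on every piece containing a point where it is clear.*

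*Proof.* Split the box into three by the sign of $f_1$. Apply Lemma 6 twice to make the sign of $f_2+f_3$ constant. Only pieces on which these two signs are opposite need further work. By symmetry, suppose that $F=-bf_1>0$ and $f_2+f_3>0$.

Let $m$ be the minimum of $f_2$ on the piece, and put $g=f_2-m$ and $h=f_3+m$. Both are nonnegative, because the piece is a product. The test has the same sign as $\theta-1$, where
$$\theta=\min(g/F,2)+\min(h/F,2).$$
At a clear point, $|\theta-1|>2^{1-t}$.

Bisection using $t+1$ comparisons of the form $g\le\gamma F$ confines $\min(g/F,2)$ to an interval of length $2^{-t}$. Do the same for $h$. On each resulting piece, $\theta$ varies by at most $2^{1-t}$, so the sign is constant if the piece contains a clear point. By Lemma 6, the weight has grown by a factor of at most $3\cdot16^{2t+4}$. ∎

**A family of games.** Take $j=1$ and an integer $n$, and let $\lambda=1/(8n)$. For $x$ in the box $\mathcal B=\{1,\dots,n\}^2\times\{1,\dots,2n\}$, define $G(x)$ as follows. Every player receives $1/2$ at $a^B$. At $a^A$, the utilities are
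$$U_1=\tfrac12+x_1\lambda,\qquad U_2=\tfrac12+x_2\lambda,\qquad U_3=\tfrac12-(x_3-\tfrac12)\lambda,$$
and $U_i=\frac12+\frac{\lambda}{4N}$ for $i>3$. At the other profiles, each player has fixed, distinct utilities below $1/4$.

These games are generic. The welfare maximizer is $a^A$ if $x_1+x_2\ge x_3$ and $a^B$ otherwise, and every other profile is worse by at least $\lambda/4$. Suppose that
$$N\delta<\frac{1}{32n}.\tag{1}$$
Then, for every $b_1\in[\beta,1]$, the maximizer is the only stochastically stable profile.

Let $\mathcal T$ be the set of $n^2$ points of $\mathcal B$ with $x_3=x_1+x_2$. A box containing distinct $x,x'\in\mathcal T$ also contains
$$\big(\min(x_1,x_1'),\ \min(x_2,x_2'),\ \max(x_3,x_3')\big),$$
where the maximizer is $a^B$. Hence a box on which the stable set is constant contains at most one point of $\mathcal T$.

**Choosing the calibration.** Partition $\mathcal B$ into at most $2^{3S^2}$ boxes according to the patterns of players 1, 2, and 3. Each box has a tree from Lemma 5(b) with fewer than $3^Q$ tests. Absorbing the fixed players into $f_3$, each test has the form $b_1f_1(x_1)+f_2(x_2)+f_3(x_3)$. Set
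$$t=\Big\lceil\log_2\frac{8\cdot3^Q}{1-\beta}\Big\rceil .$$

For a given point and test, the values $b_1\le1$ at which the test is not clear lie in an interval of length $2^{2-t}$. Thus, for a given point, all tests in its tree are clear for at least half of $[\beta,1]$. By averaging, there is a $b_1\in[\beta,1]$ for which at least $n^2/2$ points of $\mathcal T$ have all their tests clear. Fix this $b_1$, and call these points *good*.

**Counting boxes.** On each box, apply Lemma 7 to the root test and discard the pieces with no good point. On each remaining piece the answer is constant, so we can continue with a single child of the root.

After at most $Q$ rounds, the remaining boxes cover all good points, and the stable set is constant on each. There are therefore at least $n^2/2$ of them. Each has weight at least $1$, so
$$\frac{n^2}{2}\le2^{3S^2}\,16^{(2t+5)Q}\,(2n^3)^{3/5}.$$
It follows that $n\le K^5$, where $K=4\cdot2^{3S^2}16^{(2t+5)Q}$. Hence (1) is false for $n=K^5+1$, which gives
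$$\delta\ge\frac1{32N(K^5+1)}.$$
Finally, $Q=O(M^{3N})$ and $t=O\big(Q+\log\frac1{1-\beta}\big)$, so $\log K=O\big(M^{6N}\log\frac2{1-\beta}\big)$, with constants depending only on $N$ and $d$. ∎

### D. Proof of Theorem 4

Fix the game and the calibrations. All estimates below are uniform over the finite state space. A level-$l$ clock rings with probability at least $\varepsilon^{\kappa_l}$, whereas any clock of higher level rings with probability at most
$$\varepsilon^{\beta\kappa_{l+1}}=\varepsilon^{2\kappa_l}.\tag{2}$$
Let $L=2R+13$ be the highest level, and let $\tau=\varepsilon^{-3\kappa_{L-1}/2}$. We call a state:

- *silent* if nobody is shouting or excited and $\ell_i=U_i(\hat a)$ for all $i$;
- *saturated* if somebody is shouting, everybody is deaf, and nobody is on the top rung;
- a *rest state* if it is silent, nobody is deaf, and everybody is on the top rung.

Until a clock rings, a silent state does not change. A saturated state remains saturated, and only the excited flags and the $\ell_i$ change.

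**Step 1: Signals settle.** Suppose that no clock rings. We show that a silent or saturated state is reached within $2N$ timesteps with probability bounded away from zero, independently of $\varepsilon$.

If nobody is shouting, then with positive probability $\hat a$ is played twice and all excited players cease to be excited after the second play. The resulting state is silent.

If somebody is shouting, then after one timestep the set $\mathcal I$ of excited players is nonempty. If it is not everyone, interdependence gives $a'_{\mathcal I}$ and $k\notin\mathcal I$ with $U_k(a'_{\mathcal I},\hat a_{-\mathcal I})\ne U_k(\hat a)$. With positive probability, the players in $\mathcal I$ stay excited and play $\hat a_{\mathcal I}$ followed by $a'_{\mathcal I}$. Then either some outsider is excited after the first play, or $k$ is excited after the second. Repeating this at most $N-1$ times excites everyone, and the resulting state is saturated.

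**Step 2: Clocks ring in order.** Call a ring *orderly* if its timestep begins in a silent or saturated state, no other clock rings in that timestep, and no clock of lower level is running.

By Step 1, from any state the process settles before the next ring with probability $1-o(1)$. The set of running clocks is then fixed until that ring, so by (2) the ring is orderly with probability $1-o(1)$. Unless the settled state is a rest state, some clock of level at most $L-1$ is running, and the ring occurs within $\tau$ timesteps with probability $1-o(1)$.

**Step 3: The players recover from any state.** We claim that a rest state is reached after a bounded number of orderly rings.

A level-$L$ ring is orderly only in a rest state. An orderly exit from rung $R+4$ occurs in a silent state in which nobody is deaf and everybody is on rung $R+4$ or the top rung. From then on, only such exits occur until a rest state is reached.

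Before the first such exit, nobody enters the top rung. Each player therefore visits each rung at most once and starts at most one shout there. This bounds the number of rings of every level other than 2. An orderly level-2 ring preserves silence and reduces the number of deaf players, so at most $N$ of them occur consecutively. The claim follows.

By Step 2, a rest state is reached within $O(\tau)$ timesteps with probability $1-o(1)$, from any state. The expected time is therefore $O(\tau)$. By contrast, every rest state has the same mean holding time $1/\omega$, where
$$\omega=1-\prod_i\big(1-\varepsilon_i^{\,\kappa_L}\big)\le N\varepsilon^{2\kappa_{L-1}}.$$
Since $\tau\omega\to0$, the process spends a fraction $1-o(1)$ of its time in rest states, where $\hat a$ is played.

**Step 4: Each cycle makes one comparison.** A *cycle* runs from leaving a rest state to reaching the next. With probability $1-o(1)$ all its rings are orderly. Consider such a cycle.

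The first shout sends everyone to rung $0$. By the ordering of the levels, nobody shouts on or leaves a rung until everybody has left the preceding one. Nobody leaves a rung below the top while another player on it is ready.

Every ring of level at least 3 occurs in a silent state with nobody deaf. Hence each recorded utility equals $U_i(\hat a)$. Moreover, each shout flips every $\sigma_i$ exactly once, because everyone becomes deaf during the shout and stays deaf until silence returns. Exits from rungs $1,\dots,R+2$ preserve silence. So on each of the rungs $2,\dots,R+2$, every $\sigma_i$ is the parity of the number of completed shouts on that rung.

The cycle ends with $\hat a=\bar a$ and $\bar u_i=U_i(\bar a)$ for all $i$. Suppose that it also began this way, and let $V(a)=\sum_iq(U_i(a))$. Rung 0 draws a uniformly random trial profile $\hat a$, and after rung 1,
$$\sum_ix_i=V(\bar a)-V(\hat a).$$

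On each of the next $R$ rungs, the players with odd $x_i$ alternately round down and up, starting with down, and then everyone halves. This replaces $\sum_ix_i$ by $\lfloor\frac12\sum_ix_i\rfloor$, which preserves whether the sum is negative.

After $r$ halvings, each $x_i$ is the floor or the ceiling of its initial value divided by $2^r$. Thus the offsets stay in $\{-1,0,1,2\}$. The initial values have magnitude less than $2^R$, so $x_i\in\{-1,0,1\}$ on rung $R+2$.

On that rung, negative and positive players shout alternately, starting with a negative player, until the side whose turn it is has nobody left. The final parity is $1$ exactly when negative players outnumber positive ones. Therefore all players adopt the trial profile if $V(\hat a)>V(\bar a)$, and all keep the baseline otherwise.

**Step 5: Long-run frequencies.** Fix an integer $k$. By Step 4, after $k+1$ cycles from any rest state, the posted profile maximizes $V$ with probability at least
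$$1-(1-1/|\mathcal A|)^k-o(1).$$
The same bound holds under every stationary distribution of the chain of successive rest states. All rest states have equal mean holding times, and by Step 3 the time between them is negligible. The bound therefore also holds for the long-run frequency of the maximizers of $V$, from any initial state.

Letting $\varepsilon\to0$ and then $k\to\infty$ shows that every stochastically stable profile maximizes $V$. Since $W-N2^{-R}<2^{-R}V\le W$, part (a) follows.

**Part (b).** Replace the $R$ halving rungs by a single rung, on which $x_i=q(\bar u_i)-q(\hat u_i)$ is read from the stored utilities. On this rung, a player is ready if it has not spoken and $\sigma_i=0$. Its shouting clock has one of $2^R$ levels, with larger $|x_i|$ receiving a lower level. Insert these levels between the exit levels of the preceding rung and of this rung, and renumber the higher levels. On exit, the player sets $x_i\leftarrow\operatorname{sign}(x_i)$ if it has spoken, and $x_i\leftarrow0$ otherwise.

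In an orderly cycle exactly one player shouts on this rung, and it has the largest $|x_i|$. If $x_1+x_2\ne0$, that player's $x_i$ has the sign of $x_1+x_2$. The next rung therefore adopts a trial profile with larger $V$ and rejects one with smaller $V$, while either decision is harmless in a tie. Steps 1–3 and 5 are unchanged. There are seven rungs, and so at most $7\cdot128=896$ moods. ∎
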